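# A Two-Cycle Algorithm to Detect Cheating in Grid Computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goodrich proved that three rounds of testing, with replication factor six, identify all false replies in a grid computation when at most 5% of the participants cheat. This paper gives a short, self-contained proof of a stronger statement in the same model, where good participants always answer correctly and cheaters always answer incorrectly but may collude. The $n$ participants test each other along one fixed cycle and one random cycle, and the largest group linked by matching answers then tests everyone else. With probability at least $1-ne^{-n/10}$, this works simultaneously against every coalition of at most 10% of the participants, and its replication factor is three. The analysis is a single count of the ways to combine the pieces of a cut cycle. We also give a directed version for cheaters who may answer tests correctly, which handles 5% in three rounds and 10% in five.

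## 1 Introduction

In a computational grid, a *supervisor* hands independent tasks to volunteers and collects their replies. Some volunteers want the credit without the work, and so they return false replies. The supervisor can give a task to a second participant and compare the two answers, but two cheaters can agree on the same false one. The problem is to find every false reply despite such collusion, using few rounds and few copies of each task.

### 1.1 Previous Related Work

Goodrich [7, Theorems 1 and 5] solves this problem in three rounds with replication factor 6 when at most 5% of the participants cheat. A second protocol handles 10% in five rounds with replication factor 12 [7, Theorems 8 and 9]. Both protocols form small groups, set aside the groups that show a disagreement, contract the others to super-vertices, and test along a random directed graph on the super-vertices. The certified participants are then divided between the unresolved groups and those set aside. The analysis of the random graph [7, Theorem 3] imports a connectivity lemma and a probability formula from work on parallel fault diagnosis by Beigel *et al.* (see [2, 3]).

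Two later papers are close to ours. Alon, Mossel, and Pemantle [1] identify truthful vertices of an expander by finding a component of the agreement graph that contains more than half of the vertices. They treat both undirected and directed graphs, of sufficiently large constant degree. Devanny, Goodrich, and Jetviroj [6] sort elements into equivalence classes by comparing along random Hamiltonian cycles and then using large components to classify the rest. Their analysis quotes [7, Theorem 3] and takes a sufficiently large constant number of cycles. Our protocol follows the pattern of these two papers. The idea of making a fixed cycle well connected by adding random edges is also an old one; see Bollobás and Chung [4].

### 1.2 Our Results

We show that two cycles suffice for 10% cheaters in the model of [7], and that this has an easy proof. One three-round protocol therefore gives both of Goodrich's detection results, with no groups, contractions, or strongly connected components.

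This does not follow by applying [7, Theorem 3] directly to the participants. Even for 5% cheaters, that bound needs four cycles to give a component containing half of the vertices, because it pays for all ways of splitting the good participants in two. Our observation is that $s$ cheaters cut a cycle into at most $s$ paths. The first cycle thus leaves at most $2^s$ splits to consider, and the same count shows that none of them is likely to survive the second cycle.

Sections 2.1 and 2.2 contain the whole proof. Section 2.3 is a supplement. It shows that the simple protocol also attains Goodrich's bounds against cheaters who sometimes compute correctly, and it recovers his general random graph theorem.

## 2 Uncheatable Grid Computing

We use the model of [7, Section 2]. There is a set $V$ of $n$ participants, each of whom has committed a reply to his own task in a preliminary round. They are of two kinds.

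- *Good participants* return the correct answer to every task they receive.
- *Cheaters* return an incorrect answer to every task they receive. They may coordinate these answers in any way.

In particular, as in [7], nobody commits a correct reply and then covers for a cheater.

A participant $q$ *tests* a participant $p$ by repeating $p$'s task. The test *matches* if $q$'s answer equals $p$'s committed reply. A test between two good participants always matches, and a test between a good participant and a cheater never does. In one *round*, each participant performs at most one test and each task is repeated at most once.

### 2.1 A Three-Round Protocol

Call a graph on $V$ *$\varepsilon$-tolerant* if deleting any set of at most $\varepsilon n$ vertices leaves a connected component with more than $n/2$ vertices. Let $C_1$ and $C_2$ be Hamiltonian cycles on $V$ whose union, $G$, is $\varepsilon$-tolerant. The protocol is as follows.

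1. Each participant tests his successor on $C_1$.
2. Each participant tests his successor on $C_2$.
3. Let $K$ be the largest component of the undirected graph of matching tests. Accept the replies of $K$. Have distinct members of $K$ test the participants outside $K$, and reject exactly the replies that do not match.

Suppose that the set $S$ of cheaters has size at most $\varepsilon n$. Every edge of $G-S$ matches, and no edge between $S$ and $V\setminus S$ does. Hence each component of $G-S$ is a component of the graph of matching tests. One of them has more than $n/2$ vertices, so it is $K$. Therefore $K$ is entirely good and has enough members to carry out Step 3. This proves the following.

**Theorem 1** *Given two Hamiltonian cycles whose union is $\varepsilon$-tolerant, three rounds identify all false replies whenever at most $\varepsilon n$ participants cheat.*

### 2.2 Finding Tolerant Graphs

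Let $h(x)=-x\ln x-(1-x)\ln(1-x)$. This function is symmetric about $1/2$ and increasing on $[0,1/2]$. We use the textbook estimate [5, Section 11.1]

$$\frac{e^{Nh(k/N)}}{N+1}\le\binom Nk\le e^{Nh(k/N)}. \tag{1}$$

**Theorem 2** *Let $n\ge10$, let $C_1$ be any Hamiltonian cycle on $V$, and let $C_2$ be a uniformly random one. Then $G=C_1\cup C_2$ is $(1/10)$-tolerant with probability at least $1-ne^{-n/10}$.*

**Proof**: It suffices to consider deleted sets $S$ of size exactly $s=\lfloor n/10\rfloor$. Fix such a set, and put $m=n-s$.

Suppose that every component of $G-S$ has at most $n/2$ vertices, and hence at most $2m/3$. Collect components, largest first, until their union $A$ has at least $m/3$ vertices. Either $A$ is a single component or the last component added has fewer than $m/3$ vertices. In both cases,
$$m/3\le|A|\le 2m/3.$$
Deleting $S$ cuts each cycle into at most $s$ paths, and $A$ is a union of whole paths in each of the two cycles.

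The cycle $C_1$ therefore leaves at most $2^s$ candidates for $A$. Generate $C_2$ by seating the vertices at random around a circle, and condition on the seats of $S$. A given candidate occupies a uniformly random set of $|A|$ of the other $m$ seats, and at most $2^s$ sets of seats are unions of whole paths. So the candidate survives $C_2$ with probability at most $2^s/\binom m{|A|}$.

Summing over $S$ and its candidates, and using (1) with $0.9n\le m<n$, we bound the probability of failure by

$$\frac{\binom ns\,4^s}{\binom m{\lceil m/3\rceil}}\;\le\; n\,e^{n[h(1/10)+0.1\ln4-0.9\,h(1/3)]}. \tag{2}$$

The expression in brackets is less than $0.326+0.139-0.572<-0.1$. ∎

A random cycle can be generated, and $K$ can be found, in linear time. Theorems 1 and 2 together give our main result.

**Theorem 3** *For $n\ge10$, a linear-time Monte Carlo algorithm produces a three-round protocol that repeats each task at most three times. With probability at least $1-ne^{-n/10}$, the protocol identifies all false replies for every set of at most $n/10$ cheaters and every choice of their false answers.*

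The guarantee holds even if the cheaters are chosen after the cycles are made public. Suitable cycles also exist for small $n$. The stated failure bound is below 1 for $n\ge40$. For $10\le n<40$, the left side of (2) is at most $4^s\binom ns/\binom{n-s}{3s}$. For fixed $s$ this decreases with $n$, and at $n=10,20,30$ it is below $0.48$, $0.17$, and $0.06$, respectively. For $n<10$ there are no cheaters.

### 2.3 Coping with Cheaters Who Sometimes Compute Correctly

Call a cheater *selective* if his committed reply is false but his answers to tests are arbitrary, and possibly correct. Goodrich's protocols withstand such cheaters, although his definitions do not require it. We now show that this feature does not require super-vertices either.

Use $d$ directed Hamiltonian cycles, one per round, with each edge directed from the tester to the participant tested. Let $K$ be the largest *strongly* connected component of the graph of matching tests, and finish with Step 3 as before. Call the union $G$ of the cycles *strongly $\varepsilon$-tolerant* if deleting any set of at most $\varepsilon n$ vertices leaves a strong component with more than $n/2$ vertices.

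If $G$ has this property and at most $\varepsilon n$ participants cheat, then $K$ contains more than $n/2$ good participants. A matching edge that starts at a good participant ends at one, so all of $K$ is good, and the protocol is correct.

To find such graphs we need three facts. The first is standard (compare [1, 2]), and the second is a variant of the probability estimate used in [7]. Call a partition $(A,B,S)$ of $V$ a *cut* of a directed graph if no edge goes from $A$ to $B$. Write $a,b,s$ for the sizes of the parts.

**Lemma 4** *Let $1\le s<n$.*

1. *If $|S|=s$ and all strong components of $G-S$ have size at most $r<n-s$, then $G$ has a cut $(A,B,S)$ with $a,b\ge(n-s-r)/2$.*
2. *A given partition $(A,B,S)$ is a cut of a uniformly random directed Hamiltonian cycle with probability at most*
$$\frac{(a+s)^{a+s}(b+s)^{b+s}}{s^s\,n^n}.$$
3. *A directed Hamiltonian cycle has at most $2\binom{n+s}{2s}$ cuts with $|S|=s$.*

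**Proof**: For the first part, order the strong components so that edges between them point backward. Let $A$ be the shortest prefix with at least $(n-s-r)/2$ vertices. It exceeds this size by at most $r$, which leaves enough vertices for $B$.

For the second part, start with a random cyclic order of $B\cup S$. Insert the vertices of $A$ one at a time, each immediately before a uniformly chosen vertex already present. The result is a uniformly random cycle, and the partition is a cut exactly when no insertion is made immediately before a vertex of $B$. Since $x/(x+b)$ is nondecreasing, this has probability
$$\prod_{j=s}^{s+a-1}\frac j{j+b}\le\exp\int_s^{s+a}\ln\frac x{x+b}\,dx=\frac{(a+s)^{a+s}(b+s)^{b+s}}{s^s\,n^n}.$$

For the third part, read the labels A, B, S around the cycle from a fixed vertex. The resulting word has no occurrence of AB, even cyclically. Replace each S by AB. The cyclic occurrences of AB in the new word are exactly the $s$ inserted ones, so the replacement is reversible. The new word uses two letters, has length $n+s$, and changes letter at exactly $2s$ places around the circle. These places and its first letter determine it. ∎

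**Theorem 5** *Let $G$ be the union of one fixed and $d-1$ independent, uniformly random directed Hamiltonian cycles.*

- *If $d=2$ and $n\ge20$, then $G$ is strongly $(1/20)$-tolerant with probability at least $1-2e^{-n/20}$.*
- *If $d=4$ and $n\ge10$, then $G$ is strongly $(1/10)$-tolerant with probability at least $1-2e^{-n/4}$.*

*With these respective probabilities, three rounds identify every set of at most 5% selective cheaters, and five rounds identify every set of at most 10%. The replication factors are three and five.*

**Proof**: Let $s=\lfloor n/20\rfloor$ or $\lfloor n/10\rfloor$, respectively, and put $N=n+s$. If $G$ fails, then part 1 of Lemma 4, with $r=n/2$, gives a cut in which $a+s$ and $b+s$ are both at least $N/4$. These two numbers sum to $N$, so the bound in part 2 is at most $e^{N[h(s/N)-h(1/4)]}$. By part 3 and (1), the fixed cycle has at most $2e^{Nh(2s/N)}$ cuts. The probability of failure is therefore at most
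$$2e^{N[h(2s/N)-(d-1)(h(1/4)-h(s/N))]}.$$
In the first case $s/N\le1/21$, and the bracket is less than $0.315-(0.562-0.192)<-1/20$. In the second case $s/N\le1/11$, and it is less than $0.475-3(0.562-0.305)<-1/4$. ∎

Combined with Goodrich's own union bound, Lemma 4 also gives [7, Theorem 3], without the $O(1)$ term in its exponent.

**Corollary 6** *Let $0<\gamma,\lambda<1$, with $\lambda n$ an integer, and put $\alpha=1-\frac{1-\gamma}2\lambda$ and $\beta=1-\frac{1+\gamma}2\lambda$. In a union of $d$ independent, uniformly random directed Hamiltonian cycles, every set of $\lambda n$ vertices induces a strong component of size greater than $\gamma\lambda n$, except with probability at most*
$$e^{n[(1+\lambda)\ln2+d(\alpha\ln\alpha+\beta\ln\beta-(1-\lambda)\ln(1-\lambda))]}.$$

**Proof**: Take $s=(1-\lambda)n$ and $r=\gamma\lambda n$ in Lemma 4. A failure gives a cut in which $a+s$ and $b+s$ lie in $[\beta n,\alpha n]$ and sum to $(\alpha+\beta)n$. By the convexity of $x\ln x$, the bound in part 2 is at most $e^{n[\alpha\ln\alpha+\beta\ln\beta-(1-\lambda)\ln(1-\lambda)]}$. Raise this to the power $d$ and sum over the at most $2^n2^{\lambda n}$ partitions. ∎

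## 3 Conclusion and Future Directions

In Goodrich's model, two cycles and one final round expose every coalition of at most 10% of the participants. The reason is that two unrelated cycles, cut at the same few vertices, are unlikely to share a balanced union of paths. We have not tried to optimize the constants. Natural next questions are the largest fraction of cheaters, selective or not, that three rounds can handle, and whether the random cycle can be replaced by an explicit one with an equally short analysis.

## References

[1] N. Alon, E. Mossel, and R. Pemantle. Distributed corruption detection in networks. arXiv:1505.05637.

[2] R. Beigel, W. Hurwood, and N. Kahale. Fault diagnosis in a flash. In *Proc. FOCS*, pages 571–580, 1995.

[3] R. Beigel, G. Margulis, and D. A. Spielman. Fault diagnosis in a small constant number of parallel testing rounds. In *Proc. SPAA*, pages 21–29, 1993.

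[4] B. Bollobás and F. R. K. Chung. The diameter of a cycle plus a random matching. *SIAM J. Discrete Math.*, 1(3):328–333, 1988.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[6] W. E. Devanny, M. T. Goodrich, and K. Jetviroj. Parallel equivalence class sorting: Algorithms, lower bounds, and distribution-based analysis. arXiv:1605.03643.

[7] M. T. Goodrich. Pipelined algorithms to detect cheating in long-term grid computations. *Theoretical Computer Science*, 408(2–3):199–207, 2008. Theorem numbers refer to arXiv:0906.1225.
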